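# A Generalized Altafini Model with Self-Selected Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time Altafini model is studied in which the gains belong to a compact group of orthogonal matrices and are chosen by the agents. Each agent applies to each neighbor's state a gain that brings it nearest to its own. The networks are assumed to be repeatedly jointly strongly connected, with positive self-weights and with positive weights bounded away from zero. It is shown that every trajectory converges exponentially fast to states lying on one orbit of the group. The limit is nonzero for almost all initial conditions on every such network if and only if the group fixes a nonzero vector or its orbit space has a boundary. For every other group, there is a fixed weighted directed network on which an open set of initial conditions converges to zero. For a finite group, the gains become structurally balanced for almost all initial conditions on every such network if and only if the group is generated by reflections.

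## I. Introduction

A basic task of opinion dynamics is to explain why a connected population can remain divided. Repeated averaging, as in the DeGroot model [1], produces agreement. The Altafini model [2] attaches a sign to each relationship and can produce two opposed camps. Its behavior on time-varying graphs was characterized in [3] in terms of structural balance.

More camps require more gains. Chen, Belabbas, and Başar [4] took gains from a finite point group on a fixed graph. Wang, Liu, Morse, Anderson, and Fullmer [5] treated time-varying graphs with gains in a cyclic group, and suggested that general point groups should behave similarly. In their model, clusters form when the gains are eventually balanced, while recurring imbalance sends all opinions to zero.

In these results the gains are given in advance. Balance is an exact constraint on every cycle of the network, so an explanation of clustering must also say why it should hold. For signed networks, this question has led to models in which the relationships evolve [6]–[8].

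In this paper, we ask the question for an arbitrary compact group, under a simple homophily rule. An agent assigns to a neighbor the gain that best explains the difference between their opinions, and then averages. We prove that this process always converges exponentially fast under repeated joint strong connectivity. We determine exactly which compact groups keep generic opinions from collapsing to zero on all such networks, and exactly which finite groups force balance. The rotation groups of [5] have neither property, whereas the dihedral groups have both.

The same rule is a distributed form of generalized Procrustes averaging [9]. For permutation groups, it averages point clouds after optimal matching. Related consensus results in Wasserstein space concern measures on the line [10] and random pairwise interpolation [11].

Locally, away from singular orbits, the rule is the Riemannian consensus algorithm of [12], whose convergence theory in positive curvature is local. For gradient flows on undirected graphs, consensus is almost global on spheres of dimension at least two [13] and can fail on multiply connected manifolds [14]. Our results are global, allow singular orbits, and need no topological hypothesis.

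Several ingredients have precedents. Optimal alignment under a reflection group is known to amount to folding into a chamber [15], which gives the easy half of Theorem 3. Our monotone quantity generalizes a determinant bound for averages of covariance matrices [16]. Its relation to the boundary is suggested by Perelman's theorem that distance to the boundary is concave in nonnegative curvature [17]. The invariant theory of boundary strata goes back to Schwarz [18].

## II. Problem Formulation

Let $V\neq\{0\}$ be a finite-dimensional Euclidean space and let $\mathcal G$ be a closed subgroup of $O(V)$. Agents $1,\dots,n$ have states $x_i(t)\in V$ and weights $a_{ij}(t)\ge0$ with $\sum_j a_{ij}(t)=1$. The neighbor graph $\mathbb N(t)$ has an arc from $j$ to $i$ when $a_{ij}(t)>0$. The network is *admissible* if, for some $\alpha>0$ and some integer $p$:

- $a_{ii}(t)\ge\alpha$ and $a_{ij}(t)\in\{0\}\cup[\alpha,1]$ for all $i,j,t$;
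- the union of any $p$ consecutive neighbor graphs is strongly connected.

The update rule is
$$x_i(t+1)=\sum_j a_{ij}(t)\,g_{ij}(t)\,x_j(t),\qquad g_{ij}(t)\in\arg\min_{g\in\mathcal G}|x_i(t)-gx_j(t)|.\tag{1}$$
We take $g_{ii}(t)=I$. Other ties may be broken arbitrarily, and any resulting sequence is called a *trajectory*. With $V=\mathbb C$, a cyclic group of rotations, and equal weights, (1) is the system of [5] with its gains determined by feedback.

Disagreement is measured by
$$d(x,y)=\min_{g\in\mathcal G}|x-gy|,\qquad D(t)=\max_{i,j}d(x_i(t),x_j(t)).$$
A trajectory *collapses* if every $x_i(t)$ tends to zero. It is *eventually balanced* if there are $b_1,\dots,b_n\in\mathcal G$ such that $g_{ij}(t)=b_ib_j^{-1}$ on all arcs for all large $t$.

The problem is to decide, from the group action alone, whether trajectories converge, avoid collapse, and become balanced.

## III. Main Results

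We recall some standard facts about compact group actions [19]. The stabilizers of points of $V$ fall into finitely many conjugacy classes. The points belonging to one class form a submanifold, called a *stratum*, whose quotient by $\mathcal G$ is a manifold. One class is smallest, in the sense that every stabilizer contains a member of it. Its points are called *regular*. They form an open set of full measure with connected quotient.

Let $q$ be the dimension of this quotient. The quotients of all other strata have smaller dimension. A stratum whose quotient has dimension $q-1$ is a *wall*, and $V/\mathcal G$ is said to have a *boundary* if a wall exists. For a finite group, the regular points are those with trivial stabilizer, and a wall exists exactly when the group contains a reflection in a hyperplane.

**Theorem 1.** *There are constants $C$ and $\rho<1$, depending only on $\mathcal G\subset O(V)$, $n$, $\alpha$, and $p$, such that every trajectory on an admissible network satisfies*
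$$|x_i(t)-x_i^\infty|\le C\rho^tD(0)$$
*for some points $x_1^\infty,\dots,x_n^\infty$ on a single orbit of $\mathcal G$.*

**Theorem 2.** *Collapse is avoided for almost all initial conditions on every admissible network if and only if $\mathcal G$ fixes a nonzero vector or has a wall. More precisely:*

*(a) If there is a wall, then there is a continuous invariant function $\varphi\ge0$, positively homogeneous of degree one and positive at regular points, such that*
$$\varphi(x_i^\infty)\ge\min_j\varphi(x_j(0))$$
*on every admissible network, whenever all initial states are regular.*

*(b) If there is no wall and no nonzero fixed vector, then there is a time-invariant, strongly connected, weighted directed network on which a nonempty open set of initial conditions collapses. All its self-weights exceed $1/2$.*

**Theorem 3.** *Let $\mathcal G$ be finite. Trajectories are eventually balanced for almost all initial conditions on every admissible network if and only if $\mathcal G$ is generated by reflections. In that case, for regular initial states, two agents have the same limit exactly when they start in the same chamber.*

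With prescribed gains, convergence need not be exponential even for signs [3]. Theorem 1 shows that self-selection removes this possibility. The table applies Theorem 2 to four actions without nonzero fixed vectors.

| Action | Almost sure survival on every admissible network |
|---|---|
| Plane rotations of order $m\ge2$ | No |
| Dihedral group of order $2m\ge4$ on the plane | Yes |
| $O(k)$ multiplying $k\times l$ matrices on the left | Exactly when $l\le k$ |
| Permutations of $k\ge2$ points of $\mathbb R^l$ with centroid zero | Exactly when $l=1$ |

In the third row, orbits correspond to positive semidefinite $l\times l$ matrices of rank at most $r=\min(k,l)$. Lowering the rank by one costs $l-r+1$ dimensions.

The next section contains the proofs.

## IV. Analysis

Let $\mathfrak g$ be the Lie algebra of $\mathcal G$, and let $N_x=(\mathfrak gx)^\perp$ be the normal space to the orbit at $x$. Call $y$ *aligned* with $x$ if $\langle x,y\rangle\ge\langle x,gy\rangle$ for all $g\in\mathcal G$. This relation is symmetric and is unaffected by positive scaling. Rule (1) averages vectors aligned with $x_i(t)$.

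**Lemma 1.** *The vectors aligned with $x$ form a convex cone in $N_x$. Let $y,y'$ belong to it, let $0\le s<1$, and put $x_s=(1-s)x+sy$ and $x'_s=(1-s)x+sy'$. If $x$ is regular, so is $x_s$. Moreover, $d(x_s,x_s')\ge s\,d(y,y')$.*

**Proof:** The alignment inequalities are linear in $y$, and differentiating them at $g=I$ gives $y\in N_x$.

If $gx_s=x_s$, then
$$0=(1-s)\langle x,x-gx\rangle+s\langle x,y-gy\rangle .$$
Both terms are nonnegative, so $gx=x$. Thus the stabilizer of $x_s$ is contained in that of $x$.

Finally, $x_s-gx'_s=(1-s)(x-gx)+s(y-gy')$, and alignment gives $\langle x-gx,y-gy'\rangle\ge0$. Hence $|x_s-gx_s'|\ge s|y-gy'|$ for every $g$. ∎

We begin with convergence. Rule (1) implies
$$|x_i(t+1)-x_i(t)|\le D(t),\qquad D(t+1)\le3D(t).\tag{2}$$
For fixed $n,\alpha,p$, the admissible weight sequences form a compact, shift-invariant set under pointwise convergence. Pointwise limits of trajectories are again trajectories.

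**Lemma 2.** *For every compact gain group, every trajectory on an admissible network has $\inf_tD(t)=0$.*

**Proof:** Suppose $D(t)\ge\varepsilon>0$ for all $t$. The number $\max_i|x_i(t)|$ is nonincreasing, with some limit $r$. A limit of time shifts is therefore a trajectory on which this maximum always equals $r$ and $D\ge\varepsilon$.

On that trajectory, let $S(t)=\{i:|x_i(t)|=r\}$. If $i\in S(t+1)$, strict convexity of the ball forces
$$g_{ij}(t)x_j(t)=x_i(t)=x_i(t+1)$$
for every neighbor $j$. So the nonempty sets $S(t)$ decrease to a set that is eventually closed under taking neighbors. By connectivity, it contains all agents. The states are then constant and lie on one orbit, a contradiction. ∎

To obtain a uniform rate, we magnify trajectories near consensus. We use the theorem that a Hausdorff limit of members of a bounded semialgebraic family of compact sets is semialgebraic [20]. Recall also that compact linear groups are real algebraic.

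**Proposition 1.** *For fixed $\mathcal G,n,\alpha,p$, there is an integer $T$ such that every trajectory has $D(t)\le D(0)/2$ for some $1\le t\le T$.*

**Proof:** Otherwise, after scaling, there are trajectories $x^k$ with $D^k(0)=1$ and $D^k(t)>1/2$ for $t\le k$. Multiplying each agent's states by a fixed group element gives another trajectory. We may therefore assume that $|x_i^k(0)-c_k|\le1$, where $c_k=x_1^k(0)$.

The translated states $y_i^k=x_i^k-c_k$ obey (1) for the group of Euclidean motions
$$G_k=\{y\mapsto gy+gc_k-c_k:\ g\in\mathcal G\}.$$
Regard $G_k\cup\{\infty\}$ as a subset of the one-point compactification of $\operatorname{End}(V)\times V$, realized as a sphere by stereographic projection. These sets belong to one semialgebraic family. Along a subsequence they converge to $G\cup\{\infty\}$, where $G$ is a closed semialgebraic group of motions.

By (2), the states $y_i^k(t)$ and the optimal motions are bounded for each $t$. Pass to a subsequence on which they and the weights converge for every $t$. Every element of $G$ is a limit of elements of $G_k$. Hence the limiting motions are optimal in $G$, and the orbit distances converge. We obtain a trajectory for $G$ with disagreement at least $1/2$ at all times.

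The translations in $G$ form a closed subgroup of $V$ with finitely many components, hence a linear subspace $L$. The linear parts form a semialgebraic subgroup of $O(V)$, which is closed because every semialgebraic subgroup is. Thus $G/L$ is compact, and its isometric action on $V/L$ has a fixed point. Take that point as the origin.

Since $G$ contains all translations along $L$, projection to $V/L$ preserves optimality and orbit distances. The projected trajectory contradicts Lemma 2. ∎

We next show that a wall prevents collapse. Two classical results are needed. Let $\pi$ be the polynomial map on $V_{\mathbb C}=V\oplus\mathrm iV$ whose components are homogeneous generators, of positive degree, of the real invariants of $\mathcal G$. Put
$$\mathcal M=\{u+\mathrm iv:\ \langle\zeta u,v\rangle=0\text{ for all }\zeta\in\mathfrak g\}.$$

- *Kempf–Ness* [21], [22]: every nonempty fiber of $\pi$ meets $\mathcal M$ in exactly one $\mathcal G$-orbit. In particular, $\mathcal M\cap\pi^{-1}(0)=\{0\}$, so $\pi|_{\mathcal M}$ is proper by homogeneity.
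- *Gårding* [23]: let $\Delta$ be a real homogeneous polynomial of degree $k$ with $\Delta(x)>0$. Suppose $z\mapsto\Delta(v+zx)$ has only real roots for every real $v$. Then the component of $\{\Delta\ne0\}$ containing $x$ is convex, and $\Delta^{1/k}$ is concave on its closure.

**Proposition 2.** *If there is a wall, there is a homogeneous invariant polynomial $\Delta\ge0$ of degree $k\ge1$ with the following property. For each regular $x$, the function $\varphi=\Delta^{1/k}$ is positive at $x$ and concave on the cone of vectors aligned with $x$.*

**Proof:** Let $K$ be the stabilizer of a point on a wall, and let $V^K$ be its fixed subspace. No regular point is fixed by a conjugate of $K$. The image of $V^K$ in $V/\mathcal G$ therefore has dimension exactly $q-1$.

Let $\mathcal R$ be the ring of real polynomials invariant under the identity component $\mathcal G^\circ$. A connected compact group has no nontrivial real characters, so the irreducible factors of an element of $\mathcal R$ also lie in $\mathcal R$. Hence $\mathcal R$ is a unique factorization domain.

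The elements of $\mathcal R$ vanishing on $V^K$ form a homogeneous prime ideal $\mathfrak p$. Invariants separate orbits and $\mathcal G/\mathcal G^\circ$ is finite, so $\mathcal R$ and $\mathcal R/\mathfrak p$ have dimensions $q$ and $q-1$. Thus $\mathfrak p$ has height one and is generated by a homogeneous polynomial $\psi$. Define
$$\Delta(x)=\prod_{g\in\mathcal G/\mathcal G^\circ}\psi(gx)^2 .$$
If $w\in V_{\mathbb C}$ and $\Delta(w)=0$, then every $\mathcal G$-invariant polynomial vanishing on $V^K$ vanishes at $w$. That is, $\pi(w)$ lies in the Zariski closure of $\pi(V^K_{\mathbb C})$.

We claim that this closure equals $\pi(\mathcal M\cap V^K_{\mathbb C})$. Minimize the norm on the intersection of a fiber of $\pi$ with $V^K_{\mathbb C}$, and let $u+\mathrm iv$ be a minimizer. If $\zeta\in\mathfrak g$ commutes with $K$, then $e^{\mathrm it\zeta}$ preserves this intersection. Differentiating the squared norm gives $\langle\zeta u,v\rangle=0$. Since $u,v$ are fixed by $K$, averaging $\zeta$ over conjugation by $K$ extends this identity to all $\zeta\in\mathfrak g$.

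Hence $\pi(V^K_{\mathbb C})=\pi(\mathcal M\cap V^K_{\mathbb C})$. This set is constructible, and it is closed by properness. It is therefore Zariski closed, proving the claim. The Kempf–Ness theorem now gives
$$w\in\mathcal M,\ \ \Delta(w)=0\quad\Longrightarrow\quad\text{a conjugate of $K$ fixes }\operatorname{Re}w\text{ and }\operatorname{Im}w.\tag{3}$$

Let $x$ be regular. By (3), $\Delta(x)>0$. For $v\in N_x$ and nonreal $z$, the vector $v+zx$ lies in $\mathcal M$ and has regular imaginary part. So $\Delta(v+zx)\ne0$, and Gårding's theorem applies to $\Delta|_{N_x}$.

By Lemma 1, each vector aligned with $x$ is the endpoint of a half-open segment of regular points of $N_x$ starting at $x$. It lies in the closure of the component containing $x$, where $\varphi$ is concave. ∎

We turn to the converse. **Through the proof of Proposition 4, assume that there is no wall and no nonzero fixed vector.** Then $\{0\}$ is a nonregular stratum, so $q\ge2$. We shall construct a configuration that shrinks without changing shape, together with a network that makes this shape stable.

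Let $M$ be the quotient of the regular set, with the metric that makes the projection a Riemannian submersion. Its tangent space at the orbit of $x$ is identified with $N_x$. Its geodesics are the images of regular pieces of lines $x+tv$ with $v\in N_x$. By Lemma 1, the segment between aligned regular vectors projects to a shortest geodesic, so $d$ is the Riemannian distance.

The manifold $M$ is a cone over the quotient $\Sigma$ of the regular unit vectors. Tangent spaces along a ray are identified by $N_{rx}=N_x$.

Call $y,y'\in M$ *close* if their rays meet a common convex ball of $\Sigma$. Here a convex ball is an open ball in which any two points are joined by a unique shortest geodesic, which stays in the ball and depends smoothly on its endpoints. For close points, a representative $x$ of $y$ has a unique aligned representative $x'$ of $y'$, and $\log_yy'=x'-x$ is smooth. When all neighbors are close, (1) becomes the smooth rule
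$$y_i(t+1)=\exp_{y_i(t)}\Big(\sum_ja_{ij}\log_{y_i(t)}y_j(t)\Big).\tag{4}$$

For $0<s<1$, define the *interpolation* $I_s(y,y')$ of close points to be the orbit of $(1-s)x+sx'$. Write its differential as $J\xi+J'\xi'$. This is the value at $s$ of the Jacobi field with end values $\xi,\xi'$. It has three properties.

- **(J1)** The singular values of $J$ are at least $1-s$, and those of $J'$ are at least $s$. This follows from Lemma 1.
- **(J2)** If $y,y'$ lie on one ray, then $J=(1-s)I$ and $J'=sI$, because a cone has no radial curvature.
- **(J3)** For the midpoint of a geodesic of length $2\ell$, both $2J$ and $2J'$ equal $I+\frac12\ell^2R+O(\ell^3)$ in a parallel frame, locally uniformly. Here $R$ is the symmetric operator in the Jacobi equation $Y''+RY=0$.

Call a pair $(x,v)$, with $x$ regular and $v\in N_x$, *good* if $x,v$ span a plane whose nonzero points are all regular. This plane is normal to the orbit at each of its points. We call the image of the punctured plane in $M$ a *sheet*. It is the cone over a closed geodesic of $\Sigma$, and its straight segments are geodesics of $M$.

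**Lemma 3.** *The good pairs are open and dense.*

**Proof:** Openness follows from compactness of the unit circle. The manifold of all pairs has dimension $\dim V+q$.

A pair that is not good has the form $(x,u+\beta x)$, with $u$ nonregular, $x\in N_u$, and $\beta\in\mathbb R$. Suppose $u$ ranges over a stratum whose quotient has dimension $q'$. These parameters then have dimension
$$(q'+\dim\mathcal Gu)+(\dim V-\dim\mathcal Gu)+1 .$$
There is no wall, so $q'\le q-2$. The dimension is less than $\dim V+q$, and the exceptional pairs have measure zero. ∎

**Lemma 4.** *$M$ has no nonzero parallel vector field.*

**Proof:** Suppose $P$ is a parallel unit field. The radial field $E$, induced by $x\mapsto x$, satisfies $\nabla E=I$. So $f=\langle P,E\rangle$ has gradient $P$. It is $1$-Lipschitz, positively homogeneous, and affine along geodesics. In particular, it lifts to a linear function on the plane of any good pair.

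Choose good pairs $(x,v)$ with $|v|=1$ and $\langle P,v\rangle\to1$. Then
$$d(v,-v)\ge f(v)-f(-v)=2\langle P,v\rangle\longrightarrow2 .$$
A limit point $u$ of these vectors satisfies $|u+gu|\ge2$ for every $g$. It is a fixed unit vector, contrary to assumption. ∎

By Lemma 4, there are finitely many loops at a point $y_0$ whose parallel transports have no common nonzero fixed vector. This property survives small perturbations. By Lemma 3, we may take the loops to be geodesic polygons whose sides lie in sheets. Since goodness is open, we may add sheets through $y_0$ in $q$ independent directions.

On each of the finitely many closed geodesics of $\Sigma$ thus obtained, choose finitely many points, so finely spaced that the arc through any three consecutive ones is a shortest geodesic in a convex ball. Let $Z$ be the set of all chosen points. Put
$$\mathbf z=(z)_{z\in Z}\in M^Z,\qquad W=\bigoplus_{z\in Z}T_zM .$$

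A *circuit* is a finite expression built from variables $(y_z)_{z\in Z}$ by interpolations, such that the two arguments of each interpolation are close at the input $\mathbf z$. It defines a smooth map $F$ from a neighborhood of $\mathbf z$ to $M$. For $y\in M$, let
$$\mathcal K_y=\{\mathrm d(\sigma F)_{\mathbf z}:\ F\text{ a circuit},\ \sigma>0,\ \sigma F(\mathbf z)=y\}\subset\operatorname{Hom}(W,T_yM).$$
This set records the possible sensitivities of an output on the ray of $y$ to errors in the input.

An interpolation of $\sigma F$ and $\sigma'F'$ is a constant positive multiple of an interpolation of $F$ and $F'$ with another parameter. Therefore, for close $y,y'$,
$$\mathcal K_{ry}=r\mathcal K_y,\qquad J\mathcal K_y+J'\mathcal K_{y'}\subset\mathcal K_{I_s(y,y')}.\tag{5}$$
Taking $y=y'$ shows that $\mathcal K_y$ is convex. The next result, which is the main step, shows that circuits can turn every input error into an infinitesimal symmetry of interpolation.

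**Proposition 3.** *There is a connected open cone $U\subset M$, containing $Z$ and closed under interpolation of close pairs, and a smooth family $X(y)\in\mathcal K_y$, $y\in U$, such that*
$$X(ry)=rX(y),\qquad X(I_s(y,y'))=JX(y)+J'X(y').\tag{6}$$

**Proof:** *Step 1: the set $U$.* The cone $\Omega=\{y:\mathcal K_y\ne\emptyset\}$ is closed under interpolation of close pairs and contains the chosen sheets. In particular, it contains geodesics $\gamma_1,\dots,\gamma_q$ through $y_0$ with independent velocities. Taking successive midpoints of $\gamma_1(t_1),\dots,\gamma_q(t_q)$ defines a map with invertible differential at zero, by (J2). Hence $y_0$ is interior to $\Omega$.

By (J1), an interpolation between an interior point of $\Omega$ and a close point of $\Omega$ is interior. Moving around the sheets shows that they lie entirely in the interior. Let $U$ be the component of the interior containing $y_0$.

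*Step 2: the directions in which $\mathcal K_y$ is bounded form a subspace.* Using the trace inner product, set
$$h_y(\eta)=\sup_{A\in\mathcal K_y}\langle\eta,A\rangle,\qquad B_y=\{\eta:h_y(\eta)<\infty\}.$$
Each $B_y$ is a convex cone. For close $y,y'\in U$ and $c=I_s(y,y')$, (5) gives
$$h_c(\eta)\ge h_y(J^{\mathsf T}\eta)+h_{y'}(J'^{\mathsf T}\eta).\tag{7}$$
So $J^{\mathsf T}B_c\subset B_y$ and $J'^{\mathsf T}B_c\subset B_{y'}$.

Apply these inclusions along a geodesic in steps of length $\ell$, and let $\ell\to0$. By (J3), parallel transport preserves the closures $\overline{B_y}$.

Consequently, $\overline{B_{y_0}}$ is invariant under the compact group generated by transport around the chosen loops. This group fixes no nonzero element of $\operatorname{Hom}(W,T_{y_0}M)$. Averaging a relative interior point of the cone over the group shows that $0$ is a relative interior point. The cone is therefore a subspace.

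A convex set that is dense in an affine space equals that space. Thus the $B_y$ themselves are subspaces, and they form a parallel bundle over $U$.

*Step 3: the width in these directions is zero.* Let $w(y)=\mathbb E\,h_y(\eta)$, where $\eta$ is a standard Gaussian vector in $B_y$. Since $h_y$ is finite and sublinear on $B_y$, we have $0\le w(y)<\infty$. Also $w(ry)=rw(y)$.

Let $\eta$ be standard Gaussian in $B_c$. The map $J^{\mathsf T}:B_c\to B_y$ is bijective, with singular values at least $1-s$. Hence $J^{\mathsf T}\eta$ has the law of $(1-s)\eta_1+\eta_2$, where $\eta_1$ is standard Gaussian in $B_y$ and $\eta_2\in B_y$ is independent and centered. The same holds for $J'$ with $s$ in place of $1-s$. Jensen's inequality and (7) give
$$w(I_s(y,y'))\ge(1-s)w(y)+s\,w(y').\tag{8}$$

Take $N$ equally spaced unit vectors $e_j$ in the plane of a chosen sheet, with $N$ large. The midpoint of $e_{j-1}$ and $e_{j+1}$ is $\cos(2\pi/N)e_j$. Summing (8) yields
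$$\cos(2\pi/N)\sum_jw(e_j)\ge\sum_jw(e_j).$$
So $w(e_j)=0$ for all $j$.

By (8), if $w$ vanishes at a point, it vanishes on a ball about that point, whose radius can be chosen locally uniformly. Its zero set is open and closed, so $w=0$ on $U$.

For any $A\in\mathcal K_y$, the continuous nonnegative function $h_y(\eta)-\langle\eta,A\rangle$ on $B_y$ now has mean zero, and so vanishes. All elements of $\mathcal K_y$ therefore have the same orthogonal projection $X(y)$ onto $B_y$. Since $h_y=\infty$ off $B_y$, the closure of $\mathcal K_y$ is $X(y)+B_y^\perp$. By convexity,
$$\mathcal K_y=X(y)+B_y^\perp .$$
In particular, $X(y)\in\mathcal K_y$.

*Step 4: the identities.* Homogeneity of $X$ follows from (5). In a parallel frame, $B$ is a constant subspace preserved by $J^{\mathsf T}$. By (J3), it is preserved by $R$. Since $R$ is symmetric, the Jacobi equation splits along $B\oplus B^\perp$. Hence $J$ and $J'$ also preserve $B$.

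It follows that $JX(y)+J'X(y')$ belongs to $\mathcal K_c\cap B_c=\{X(c)\}$. This proves (6).

By (6), $X$ is smooth along every geodesic. At any point of $U$, it is then smooth in the coordinates given by successive midpoints, as in Step 1. ∎

**Proposition 4.** *There is a time-invariant, strongly connected network, with self-weights greater than $1/2$, on which a nonempty open set of initial conditions collapses.*

**Proof:** *Step 1: circuits that shrink $\mathbf z$.* Define $\Pi:W\to W$ by $\Pi\xi=(X(z)\xi)_{z\in Z}$. Induction using (6) gives
$$\mathrm d(\sigma F)_{\mathbf z}\,\Pi=X(\sigma F(\mathbf z))$$
for every circuit $F$. Since $X(z)\in\mathcal K_z$, it follows that $\Pi^2=\Pi$.

Proposition 3 also supplies circuits $F_z$ and numbers $r_z>0$ with
$$F_z(\mathbf z)=r_zz,\qquad \mathrm d(F_z)_{\mathbf z}=r_zX(z).\tag{9}$$
We can make all $r_z$ equal. Interpolate the outputs belonging to the two neighbors of $z$ on a chosen closed geodesic so as to land on the ray of $z$. By (6), the new circuit again satisfies (9). Its radius is at most $\theta\max_{z'}r_{z'}$, where $\theta<1$ depends only on the spacing of the chosen points.

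Repeating this for all $z$ makes the radii arbitrarily small. Interpolating two outputs on the same ray gives every intermediate radius. We may thus assume that $r_z=\lambda\in(0,1)$ for all $z$. Using $I_{1/2}(F,F)=F$, we may also assume that all $F_z$ are complete binary trees of the same height $k\ge1$.

*Step 2: the network.* Introduce an agent, called an *anchor*, for each $z\in Z$. The anchors serve as the leaves of the trees. Introduce another agent, called a *gate*, for each interpolation in the trees.

A gate with parameter $s$ puts weight $2/3$ on itself and weights $(1-s)/3$ and $s/3$ on its two arguments. Anchor $z$ puts weight $1-\delta$ on itself and weight $\delta$ on the root of $F_z$.

For small $\delta\ge0$, the implicit function theorem gives a solution of
$$\mu=1-\delta+\delta\lambda(3\mu-2)^{-k}$$
with $\mu=1-(1-\lambda)\delta+O(\delta^2)$. Let $T_\delta$ be the update (4) followed by dilation by $1/\mu$.

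Place anchor $z$ at $z$. Place each gate of height $h$ at $(3\mu-2)^{-h}$ times its circuit value. The update multiplies the state of a gate by $\frac23+\frac13(3\mu-2)=\mu$. By the equation for $\mu$, it does the same for an anchor. This configuration is therefore a fixed point of $T_\delta$.

For small $\xi\in\operatorname{im}\Pi$, the flow of the vector field $y\mapsto X(y)\xi$ is defined up to time one at all points involved. By (6), it commutes with dilations and with the interpolations in the trees. It thus carries our fixed point to another fixed point, and moves the anchors by $\xi$ to first order. So our fixed point lies on a manifold of fixed points of dimension $\operatorname{rank}\Pi$.

*Step 3: stability.* At $\delta=0$, the Jacobian of $T_0$ is block triangular, with the identity in the anchor block. A gate whose arguments have values $u,u'$ has diagonal block $I-H/3$. Here $H$ is the Hessian at $I_s(u,u')$ of
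$$\tfrac12\big[(1-s)\,d(\cdot,u)^2+s\,d(\cdot,u')^2\big].$$

We have $H\le I$, because fixing the aligned representatives of $u,u'$ gives a Euclidean quadratic that touches this function from above. We also have $H>0$. Indeed, $H(\xi,\xi)$ is $s(1-s)$ times the index form of the broken Jacobi field that vanishes at $0$ and $1$ and equals $\xi$ at $s$. This form is positive, since the geodesic between close points has no conjugate points.

Thus $1$ is a semisimple eigenvalue of multiplicity $\dim W$, and all other eigenvalues lie in $[2/3,1)$. The left eigenspace for $1$ is spanned by the anchor coordinates. A right eigenvector consists of an anchor variation $\xi\in W$ and the induced variations of the circuit values. Its entry at the root of $F_z$ is $\lambda X(z)\xi$.

By (J2), the row of the Jacobian of $T_\delta$ belonging to anchor $z$ is
$$\xi_z^+=\mu^{-1}\big[(1-\delta)\xi_z+\delta\,\xi_{\mathrm{root}(z)}\big].$$
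Differentiate in $\delta$ at zero and restrict to the right eigenspace. The resulting operator on $W$ is $\lambda(\Pi-I)$. First-order eigenvalue perturbation therefore gives $\operatorname{rank}\Pi$ eigenvalues of the form $1+o(\delta)$ and $\dim\ker\Pi$ eigenvalues of the form $1-\lambda\delta+o(\delta)$.

Fix a small $\delta>0$. The first group of eigenvalues is accounted for by the manifold of fixed points. All remaining eigenvalues lie strictly inside the unit circle.

Choose local coordinates $(a,b)$ in which that manifold is $b=0$. Then
$$T_\delta(a,b)=\big(a+O(|b|),\ Sb+O((|a|+|b|)|b|)\big),$$
where $\|S\|<1$ in a suitable norm. Near the origin, $b$ decreases geometrically, and the total change of $a$ is $O(|b(0)|)$. Hence all orbits of $T_\delta$ that start sufficiently near the fixed point remain near it.

By homogeneity, the corresponding solutions of (4) are $\mu^tT_\delta^t(y(0))$, and they tend to zero. Their initial conditions lift to an open subset of $V^n$.

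Finally, retain a strongly connected component that receives no arcs from outside. It evolves autonomously, and the projection of our open set onto its coordinates is open. ∎

For the groups of [5] with $m\ge3$, a small example shows the phenomenon. Let three agents use equal weights on the complete graph, with $x_j(0)=e^{\mathrm ij\theta}$ and $\theta=2\pi/(3m)$. Since $\theta<\pi/m$, the optimal gains are unique, and the aligned neighbors of agent $j$ are $e^{\mathrm i(j\pm1)\theta}$. The gain matrix is Hermitian, with eigenvalues
$$\tfrac13\big(1+2\cos(\theta+2\pi l/3)\big),\qquad l=0,1,2.$$
The initial state is an eigenvector for $l=0$. This eigenvalue is less than one and strictly largest in modulus. All nearby initial conditions therefore keep the same gains and collapse.

We can now prove the three theorems.

**Proof of Theorem 1:** Applying Proposition 1 repeatedly and using (2) gives
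$$D(t)\le3^T2^{-\lfloor t/T\rfloor}D(0).$$
By (2), the increments of each state obey the same bound, so the states converge at the asserted rate. Since $D(t)\to0$, the limits lie on one orbit. ∎

**Proof of Theorem 2:** Suppose there is a wall and the initial states are regular. By Lemma 1 and $a_{ii}(t)>0$, all states remain regular. Proposition 2 gives
$$\varphi(x_i(t+1))\ge\sum_ja_{ij}(t)\,\varphi(x_j(t)).$$
This proves (a), which excludes collapse for almost all initial conditions.

Suppose instead that $\mathcal G$ fixes a vector $e\ne0$. The numbers $\langle e,x_i(t)\rangle$ then follow the DeGroot model, whatever gains are chosen. Their common limit is a fixed convex combination of their initial values, and so is nonzero for almost all initial conditions.

In the remaining case, Proposition 4 gives (b). ∎

**Proof of Theorem 3:** The mirrors of the reflections in $\mathcal G$ divide $V$ into open convex chambers. The subgroup $\mathcal G_r$ generated by these reflections acts simply transitively on the chambers. Fix one chamber $\mathcal C$, taking $\mathcal C=V$ if there are no mirrors.

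(Sufficiency) Let $\mathcal G=\mathcal G_r$ and $x,y\in\mathcal C$. If a mirror separates $gy$ from $x$, reflecting $gy$ in it strictly decreases the distance to $x$. Hence the identity is the unique optimal gain for $x,y$.

For regular initial states, write $x_i(0)\in b_i\mathcal C$. By induction, $g_{ij}(t)=b_ib_j^{-1}$ for all $t$, and the vectors $b_i^{-1}x_i(t)$ follow the DeGroot model inside $\mathcal C$. They converge to a convex combination $c\in\mathcal C$ of their initial values. Thus $x_i^\infty=b_ic$, and two limits agree exactly when $b_i=b_j$.

(Necessity) If $\mathcal G\ne\mathcal G_r$, some $g\ne I$ preserves $\mathcal C$. Averaging over its powers gives a point $c\in\mathcal C$ fixed by $g$. The stabilizer $K$ of $c$ is nontrivial and contains no reflection. Its action on $V'=(V^K)^\perp$ has no wall and no nonzero fixed vector. Take the network that Proposition 4 gives for this action.

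Choose $r>0$ such that $|gc-c|>4r$ for all $g\notin K$. Between points of the ball of radius $r$ about $c$, all optimal gains belong to $K$. States that start in this ball therefore stay in it, and their $V'$-components obey (1) for $K$. By scaling the collapsing set, we obtain a nonempty open set of initial conditions whose limits lie in $V^K$ and are not regular.

On the other hand, every update matrix of this network is invertible, because the self-weights exceed $1/2$. Suppose a trajectory is balanced with respect to $(b_i)$ from time $t_0$ on. Its limit orbit is that of
$$\sum_i\nu_i\,b_i^{-1}x_i(t_0),$$
where $\nu$ is the stationary distribution of the weight matrix. Once $t_0$, $(b_i)$, and the earlier gains are specified, this vector is a surjective linear function of the initial condition. It is therefore regular outside a null set.

There are only countably many such specifications. Consequently, almost every initial condition in the open set above has no eventually balanced trajectory. ∎

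## V. Conclusion

A generalized Altafini model has been analyzed in which agents select their gains from a compact group by best alignment. On admissible networks, exponential convergence to a single orbit holds for every such group. Generic opinions survive on all of these networks exactly when the group has a nonzero fixed vector or its orbit space has a boundary. Among finite groups, generic structural balance on all of them characterizes the reflection groups.

The collapsing network in the general case is directed, has specially chosen weights, and comes with no estimate of its size. It remains to determine which groups permit collapse from an open set on undirected or equally weighted networks, and to bound the rate in Theorem 1 explicitly.
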